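# Online Learning with Primary and Secondary Losses on Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with $K$ experts and $d$ losses, one of them primary, when nothing is assumed about the loss sequence. For instance, a lender counts all of its wrong decisions, while applicants count only wrongful refusals. Blum and Shao (2020) showed that no learner can match the best expert on the primary loss and the worst expert on a secondary loss. We ask what can be guaranteed instead.

On the negative side, we classify all convex, scale-free goals that compare total losses. Such a goal is achievable only if it is met by a fixed mixture of experts or by minimizing one fixed weighted sum of the losses. Its minimax error is $0$, $\Theta(\sqrt T)$ or $\Theta(T)$. In particular, low primary regret is compatible with no further requirement of this kind.

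On the positive side, the original goal becomes achievable once the worst expert is allowed a few switches. Up to $\varepsilon T+\tilde O(\sqrt T)$, our algorithm matches the best expert on the primary loss and, on each secondary loss, the worst sequence of experts with $O(\sqrt{\log K}\log(d/\varepsilon))$ switches. For two losses this number is optimal, whereas switching-limited algorithms need $\Theta(\log K/\varepsilon)$ switches. The guarantee extends to bandit feedback.

## 1 Introduction

With a single loss, prediction with expert advice needs no assumptions: on every sequence, a learner can do almost as well as the best expert. Many decisions, however, are scored by several parties. A lender who combines credit models wants few errors overall (the primary loss). Each group of applicants wants few wrongful refusals (the secondary losses). One would hope that combining the models treats the applicants no worse than the worst model does.

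Blum and Shao (2020) proved that this hope is false. They obtained positive results by assuming that, on every time interval, each expert's secondary loss exceeds a fixed rate by at most $O(T^\alpha)$. This leaves the basic question open:

*What can a learner promise about several losses on an arbitrary sequence?*

We split it into two questions.

1. Which comparisons between the total losses of the learner and those of the experts can be guaranteed?
2. If the learner has low primary regret, how far must the worst-expert benchmark be relaxed before it can be guaranteed for the secondary losses?

### 1.1 Contributions

**A classification of goals based on total losses.** There are two obvious ways to handle several losses. One ignores the data and plays a fixed mixture. The other runs a no-regret algorithm on a fixed weighted sum of the losses. For convex, scale-free goals we prove that there is no third way (Theorem 1). For example, a learner that matches the worst expert on one loss cannot be sure to match even the second-worst expert on another.

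**Results with full information.** We compare each secondary loss with the worst *sequence* of experts that switches at most $k$ times. With no assumption on the losses, we obtain primary regret $O(\sqrt{T\log K})$ and regret $\tilde O(\sqrt T)$ to this benchmark, for $k=O(\sqrt{\log K}\log(dT))$ (Theorem 4). Each round takes one concave maximization over the simplex.

Some switching in the benchmark is necessary on every secondary loss sequence (Theorem 2). For two losses and accuracy $\varepsilon T$, the optimal number of switches is $\Theta(\sqrt{\log K}\log(1/\varepsilon))$ (Theorems 3 and 4). As a special case, under Blum and Shao's assumption their bound $O(T^{(1+\alpha)/2})$ improves to $\tilde O(T^\alpha+\sqrt T)$, without knowledge of the threshold or of $\alpha$.

**Results with bandit feedback.** Suppose the experts choose among $A$ actions and only the losses of the chosen action are seen. The same number of switches suffices, with regret $\tilde O(\sqrt{AT})$ (Theorem 5).

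### 1.2 Related work

The closest work is Blum and Shao (2020). Other individual goals were shown to be unachievable by Mannor et al. (2009) for constrained regret, by Mannor et al. (2014) for the best target set in hindsight, and by Blum et al. (2018) for equalized odds. Blackwell (1956) characterizes approachable convex sets. Our goals are convex only in the learner's losses, so his theorem does not apply. Spinat (2002) characterizes general approachable sets through the existence of a suitable subset, whereas Theorem 1 gives an explicit list.

Positive results for vector losses use special structure (Even-Dar et al., 2009), relaxed targets (Azar et al., 2014; Mannor et al., 2014; Bernstein and Shimkin, 2015), or competitive ratios (Immorlica et al., 2019; Kesselheim and Singla, 2020). Work on long-term constraints assumes stochastic constraints or a comparator that is feasible in every round (Sinha and Vaze, 2024; Yu et al., 2026), or a comparator that paces its spending (Liakopoulos et al., 2019; Braverman et al., 2025).

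Switching sequences are a classical benchmark when one competes with the *best* of them (Herbster and Warmuth, 1998). An algorithm that switches $k$ times trivially matches the worst one, but regret $\varepsilon T$ then requires $k=\Theta(\log K/\varepsilon)$ (Altschuler and Talwar, 2018). We credit borrowed techniques where they are used.

## 2 Model

There are $K\ge2$ experts, $d\ge 2$ losses and $T\ge 2$ rounds. In round $t$ the learner $\mathcal A$ picks $p_t\in\Delta_K$, and the adversary picks $\ell_t^{(1)},\dots,\ell_t^{(d)}\in[0,1]^K$. The learner incurs $p_t^\top\ell_t^{(i)}$ for each $i$ and, except in Section 5, observes all the vectors. Loss $1$ is primary and the others are secondary. Write
$$L^{(i)}_{t,h}=\sum_{\tau\le t}\ell^{(i)}_{\tau,h},\qquad L^{(i)}_{t,\mathcal A}=\sum_{\tau\le t}p_\tau^\top\ell^{(i)}_\tau .$$
Our upper bounds hold against adaptive adversaries. Our lower bounds use oblivious adversaries and hold for randomized learners.

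### 2.1 Regret notions

Let $W_k^{(i)}$ be the maximum of $\sum_t\ell^{(i)}_{t,h_t}$ over sequences $h_1,\dots,h_T$ with $h_t\ne h_{t+1}$ for at most $k$ values of $t$. Define
$$\mathrm{Reg}^{(1)}=L^{(1)}_{T,\mathcal A}-\min_hL^{(1)}_{T,h},\qquad \mathrm{WReg}^{(i)}_k=L^{(i)}_{T,\mathcal A}-W^{(i)}_k .$$
For $k=0$, the second quantity is the regret to the worst expert.

To describe general goals, fix reference rates $c\in(0,1)^d$. The *outcome* of a play is the pair $(y,X)\in\mathbb R^d\times\mathbb R^{d\times K}$ with
$$y_i=L^{(i)}_{T,\mathcal A}-c_iT,\qquad X_{i,h}=L^{(i)}_{T,h}-c_iT .$$
A *goal* is a set $G$ of acceptable outcomes, with slices $G(X)=\{y:(y,X)\in G\}$. Its minimax error is
$$\mathrm{Err}_T(G)=\inf_{\mathcal A}\ \sup_{\ell}\ \mathbb E\big[\operatorname{dist}_\infty((y,X),G)\big].$$

### 2.2 Assumptions

We assume nothing about the losses. Section 3 uses the following assumption on the goal.

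**Assumption 1.** The set $G$ is closed and invariant under multiplication by positive scalars. Each slice $G(X)$ is nonempty, convex, and closed under decreasing any coordinate.

In words, the goal has no preferred scale, an average of acceptable loss vectors is acceptable, and lower losses are never penalized. Examples include the following.

- Blum and Shao's goal: $y_1\le\min_hX_{1,h}$ and $y_2\le\max_hX_{2,h}$.
- Constrained regret: $y_1\le(Xp)_1$ and $y_2\le0$ for every $p\in\Delta_K$ with $(Xp)_2<0$.
- The best balanced mixture in hindsight: $\max_iy_i\le\min_p\max_i(Xp)_i$.
- Any benchmark $y\le\phi(X)$ with $\phi$ continuous and positively homogeneous, such as one built from means, quantiles and spreads.

## 3 Impossibility result for goals based on total losses

**Theorem 1.** *Let $G$ satisfy Assumption 1. Consider two conditions.*

- *(a) There is $p\in\Delta_K$ such that $Xp\in G(X)$ for all $X$.*
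- *(b) There is $\theta\in\Delta_d$ such that $(y,X)\in G$ whenever $\theta^\top y\le\min_h(\theta^\top X)_h$.*

*If (a) holds, then $\mathrm{Err}_T(G)=0$. If (b) holds and (a) fails, then $\mathrm{Err}_T(G)=\Theta(\sqrt T)$. If both fail, then $\mathrm{Err}_T(G)=\Theta(T)$. The implied constants depend on $G$ and $c$.*

The main step is an adversary against which adapting to the data has no value. It is modeled on the replication of a payoff in a binomial market (Cox et al., 1979), with the $d$ losses as assets and their weights as prices.

*Proof.* Under (a), always playing $p$ gives $y=Xp$. Under (b), exponential weights on $\sum_i\theta_i\ell^{(i)}_t$ has regret at most $r=\sqrt{T\ln K}$ (Cesa-Bianchi and Lugosi, 2006), so $y-r\mathbf 1\in G(X)$. The error never exceeds $T$, because $0\in G$. It remains to prove the lower bounds, so suppose that (a) fails.

**Step 1: a certificate against fixed mixtures.** Call $(\theta,X,b)$ a *cut*, with *normal* $\theta\in\Delta_d$, if $\theta^\top y\le b$ for all $y\in G(X)$. Every $y\notin G(X)$ strictly violates some cut at $X$. This follows by separation, and the normal is nonnegative because the slice is downward closed.

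For a fixed cut and constants $\mu,C>0$, the set
$$\{(y,X):\ \theta^\top y\ge b+\mu,\ \|y\|_\infty\le C\}\tag{1}$$
is compact and disjoint from $G$. Since $G$ is a cone, $s$ times any point of this set is at distance $\Omega(s)$ from $G$.

For each $p$ there is a cut with $\theta^\top Xp>b$. By compactness of $\Delta_K$, finitely many cuts $(\theta_j,X_j,b_j)$, $j\in[n]$, suffice for all $p$. The minimax theorem then gives $\lambda\in\Delta_n$ and $\mu>0$ with
$$\sum_j\lambda_j\,\theta_j^\top X_j\,p\ \ge\ \sum_j\lambda_jb_j+\mu\qquad\text{for all }p\in\Delta_K.\tag{2}$$
After decreasing $\mu$, this remains true if we perturb $\lambda$ slightly or add cuts with small weights.

Below, a round with *increment* $D\in\mathbb R^{d\times K}$ has losses $\ell^{(i)}_{t,h}=c_i+\kappa D_{i,h}$. We use finitely many increments, so a small constant $\kappa>0$ keeps all losses in $[0,1]$.

**Step 2: $G$ has two cuts with different normals.** Append two such cuts to the list, so that $\theta_{n-1}\ne\theta_n$. Put
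$$w_j=\sum_{l\ge j}\lambda_l\theta_l,\qquad x_j=\sum_{l\ge j}\lambda_l\theta_l^\top X_l .$$
For $j<n$, the vectors $\theta_j$ and $w_{j+1}$ are linearly dependent only if $\sum_{l>j}\lambda_l(\theta_l-\theta_j)=0$. This is a nontrivial linear condition on $\lambda$, so we may perturb $\lambda$ to avoid it for every $j<n$. We can then solve, column by column, for matrices $P_j$ with
$$\theta_j^\top P_j=\theta_j^\top X_j,\qquad w_{j+1}^\top P_j=x_{j+1}\qquad(j<n).$$
Set $P_0=0$ and $P_n=X_n$. Then $w_j^\top P_j=x_j$ for all $j\in[n]$. Hence
$$w_1^\top(P_1-P_0)=x_1,\qquad w_j^\top(P_j-P_{j-1})=0\ \ (j\ge2),\qquad \theta_j^\top(X_j-P_j)=0 .\tag{3}$$

We build $n$ worlds from phases of $N=\lfloor T/(n+1)\rfloor$ rounds. In world $j$, phase $l\le j$ has increment $P_l-P_{l-1}$, phase $j+1$ has increment $X_j-P_j$, and all later rounds have increment $0$. The experts' centered totals in world $j$ are therefore $\kappa NX_j$.

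Fix the learner's random seed. The worlds $j\ge l$ agree through phase $l$, so the learner's average distribution $\bar p_l$ in that phase is the same in all of them. Let $\bar q_j$ be its average in phase $j+1$ of world $j$. Its centered total in world $j$ is $\kappa Ny^j$, where
$$y^j=\sum_{l\le j}(P_l-P_{l-1})\bar p_l+(X_j-P_j)\bar q_j .$$
By (3) and (2),
$$\sum_j\lambda_j\theta_j^\top y^j=\sum_lw_l^\top(P_l-P_{l-1})\bar p_l=x_1\bar p_1\ge\sum_j\lambda_jb_j+\mu .$$
So $\theta_j^\top y^j\ge b_j+\mu$ for some $j$. The vectors $y^j$ are bounded independently of $T$ and of the learner. By (1), the error in that world is $\Omega(T)$. Averaging over the seed loses at most a factor $n$. Thus $\mathrm{Err}_T(G)=\Omega(T)$, and in particular (b) fails in this case.

**Step 3: all cuts of $G$ have the same normal $\theta$.** If (b) fails, some $(y,X)\notin G$ has $\theta^\top y\le\min_h(\theta^\top X)_h$. Separating it from $G(X)$ gives a cut with $b<\min_h(\theta^\top X)_h$. Use increment $X$ in every round. The outcome is $\kappa T(X\bar p,X)$ for some $\bar p\in\Delta_K$, and (1) gives error $\Omega(T)$.

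If (b) holds, a random walk argument gives error $\Omega(\sqrt T)$. It is in Appendix A. ∎

**Corollary 1.**

*(i) Let $G_0=\{(y,X):y_1\le\min_hX_{1,h}\}$. Every goal $G\subsetneq G_0$ satisfying Assumption 1 has error $\Theta(T)$.*

*(ii) The goal of matching the $r_i$-th best expert on loss $i$, for all $i$, has error $\Theta(T)$ unless every $r_i$ equals $K$.*

*Proof.* (i) No fixed mixture always matches the best expert, so (a) fails. Condition (b) would place a half-space with normal $\theta$ inside one with normal $e_1$. This forces $\theta=e_1$ and $G=G_0$.

(ii) No slice contains a half-space, so (b) fails. If $r_i<K$, a given $p$ fails (a) when row $i$ of $X$ is the indicator of an expert in the support of $p$. ∎

A no-regret learner that also protects a secondary loss therefore needs a different kind of benchmark. We turn to one that depends on the order of the losses.

## 4 Results with full information

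### 4.1 Lower bound

In this subsection $d=2$. We first show that $W_k$ is forced on us, whatever the secondary losses are. The proof uses geometrically growing stakes, as do the lower bounds of Immorlica et al. (2019) and Blum and Shao (2020, Theorem 7).

**Theorem 2.** *Suppose $\mathbb E[\mathrm{Reg}^{(1)}]\le\varepsilon T$ on every loss sequence, where $\varepsilon>0$. For every $k$ and every secondary loss sequence, there is a primary loss sequence on which*
$$\mathbb E\big[L^{(2)}_{T,\mathcal A}\big]\ge W^{(2)}_k-4\varepsilon^{1/(k+1)}T .$$

*Proof.* Let $a=\varepsilon^{1/(k+1)}$. We may assume $a\le1/2$. Take a sequence attaining $W_k^{(2)}$ that follows experts $h_0,\dots,h_k$ on consecutive, possibly empty, intervals $I_0,\dots,I_k$. On $I_j$, give $h_j$ primary loss $0$ and every other expert $a^{k-j}$. Let $z_j=\mathbb E\sum_{t\in I_j}(1-p_{t,h_j})$.

Apply the regret bound to the sequence whose primary losses are set to zero after $I_j$. Comparing with $h_j$ gives
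$$a^{k-j}z_j\le\sum_{l<j}a^{k-l}|I_l|+a^{k+1}T .$$
Hence $\sum_jz_j\le 2aT/(1-a)\le4aT$. The learner's expected secondary loss is at least $W_k^{(2)}-\sum_jz_j$. ∎

So any achievable benchmark that depends only on the secondary losses is at least $W_k^{(2)}-o(T)$ whenever $k+1=o(\log(1/\varepsilon))$. In the worst case, the number of switches must also grow with $K$.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\min(\varepsilon_0,1/\log_2K)$ and $T\ge\varepsilon^{-2}$. If $\mathbb E[\mathrm{Reg}^{(1)}]\le\varepsilon T$ and $\mathbb E[\mathrm{WReg}^{(2)}_k]\le\varepsilon T$ on every loss sequence, then $k=\Omega(\sqrt{\log K}\log(1/\varepsilon))$.*

**Sketch of the proof.** The experts exchange one loss for the other at a rate that follows a random walk. In each phase, some expert times about $\log K$ trades perfectly, while the learner cannot profit in expectation. Keeping up costs the learner as much secondary loss as $\Omega(\sqrt{\log K})$ switches can account for. Raising the stakes geometrically repeats this for $\Omega(\log(1/\varepsilon))$ phases. Appendix B has the full proof.

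### 4.2 Algorithm

Given $\varepsilon\in(0,1/2]$, set
$$\beta=\frac1{2\sqrt{\ln K}},\qquad J=\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\qquad M=(d-1)(J+1),$$
$$\Lambda=\ln\frac{6M}\varepsilon,\qquad m=\Big\lceil\frac\Lambda\beta\Big\rceil,\qquad k=6m+2 .$$
Then $3\le\Lambda=O(\log(d/\varepsilon))$ and $m\le3\Lambda\sqrt{\ln K}$.

For each secondary loss $i$ and each switching price $B\in\mathcal B=\{2^{-j}T/m:0\le j\le J\}$, the algorithm keeps a work function, as in metrical task systems (Borodin et al., 1992):
$$V^{i,B}_{0,h}=0,\qquad V^{i,B}_{t,h}=\max_{h'}\Big(V^{i,B}_{t-1,h'}+\ell^{(i)}_{t,h'}-B\,\mathbb 1[h'\ne h]\Big).$$
The recursion gives
$$V^{i,B}_{t,h}\ge V^{i,B}_{t-1,h}+\ell^{(i)}_{t,h},\qquad |V^{i,B}_{t,h}-V^{i,B}_{t,h'}|\le B,\qquad V^{i,B}_{T,h}\le\max_{n\ge0}\big(W^{(i)}_n-nB\big).\tag{4}$$

Let $S^{(i)}_t=\sum_{\tau\le t}p_\tau^\top(\ell_\tau^{(i)})^2$, with squares taken entrywise. Let $H$ be the Shannon entropy. Define
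$$s^{i,B}_{t,h}=\frac\beta B\Big(L^{(i)}_{t,\mathcal A}-V^{i,B}_{t,h}\Big)-\frac{4S^{(i)}_t}{B^2},\qquad \chi(p)=\sqrt{\frac12+\frac{H(p)}{2\ln K}},$$
$$\Phi_t(p)=\frac{\varepsilon T}M\,\chi(p)\sum_{i=2}^d\sum_{B\in\mathcal B}\exp\big(p^\top s_t^{i,B}\big),$$
$$\Psi_t(p)=L^{(1)}_{t,\mathcal A}-p^\top L^{(1)}_t-\frac\eta2S^{(1)}_t+\frac{H(p)}\eta+\Phi_t(p).$$

> **Algorithm 1.** Input: $T$, $\varepsilon$, and a second-moment bound $S$.
>
> 1. Set $\eta=\sqrt{2\ln K/S}$.
> 2. For $t=1,\dots,T$, play $p_t=\arg\max_{p\in\Delta_K}\Psi_{t-1}(p)$, observe the losses, and update the quantities above.

Without $\Phi_t$, this is exponential weights. Sinha and Vaze (2024) also add an exponential penalty to the regret and use the fact that regret cannot fall below $-T$. The difficulty here is that our exponentials depend on $p$ and are convex in it. The work function keeps the entries of each $s_t^{i,B}$ within $\beta$ of one another, and the factor $\chi$ then makes each term concave.

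**Theorem 4.** *On every loss sequence, Algorithm 1 with $S=T$ satisfies*
$$\mathrm{Reg}^{(1)}\le\varepsilon T+\sqrt{2T\ln K},\qquad \mathrm{WReg}^{(i)}_k\le\varepsilon T+14\sqrt{T\Lambda\ln K}\quad(2\le i\le d),$$
*where $k=O(\sqrt{\log K}\log(d/\varepsilon))$.*

We use a standard inequality. For $a>0$, $x\in[0,\infty)^K$ and $p,q\in\Delta_K$,
$$(q-p)^\top x\le a\,\mathrm{KL}(p\|q)+\frac{q^\top x^2}{2a}.\tag{5}$$
It follows from $-p^\top x/a\le\mathrm{KL}(p\|q)+\ln(q^\top e^{-x/a})$ and from $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

**Lemma 1.** *Let $s\in\mathbb R^K$ satisfy $\max_hs_h-\min_hs_h\le\beta$, and let $F(p)=\chi(p)e^{p^\top s}$. Then $F$ is concave on $\Delta_K$. For $q\in\Delta_K$ of full support, $p\in\Delta_K$ and $x\in[0,\infty)^K$,*
$$F(p)\exp\Big((q-p)^\top x-\frac4{\beta^2}q^\top x^2\Big)\le F(q)+\nabla F(q)^\top(p-q).$$

*Proof.* By continuity, assume that $p$ has full support. Put $v=p-q$ and $z=q+\tau v$ for $\tau\in[0,1]$. Define
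$$f(\tau)=F(z),\qquad u(\tau)=\ln K+H(z),\qquad I(\tau)=-u''(\tau)=\sum_h\frac{v_h^2}{z_h}.$$
By Cauchy–Schwarz, $I\ge\|v\|_1^2$. The entries of $v$ sum to zero, so $(v^\top s)^2\le\beta^2\|v\|_1^2/4\le\beta^2I/4$. Also $2u\le4\ln K=\beta^{-2}$. Therefore
$$\frac{f''}f=-\frac I{2u}-\frac{(u')^2}{2u^2}+\Big(\frac{u'}{2u}+v^\top s\Big)^2\le-\frac I{2u}+2(v^\top s)^2\le-\frac{\beta^2}2I .$$
This proves concavity.

Since $\beta<0.61$, we have $f(\tau)\ge F(p)e^{-\beta}/\sqrt2\ge F(p)/3$. Moreover $\int_0^1(1-\tau)I(\tau)\,d\tau=\mathrm{KL}(p\|q)$. Taylor's formula gives
$$F(q)+\nabla F(q)^\top(p-q)\ge F(p)\Big(1+\frac{\beta^2}6\mathrm{KL}(p\|q)\Big).$$

Let $E$ be the exponent in the statement. By (5) with $a=\beta^2/8$, we have $E\le\beta^2\mathrm{KL}(p\|q)/8$. We also have $E\le q^\top x-4(q^\top x)^2/\beta^2\le\beta^2/16<0.03$. Thus
$$e^E\le1+\tfrac43\max(E,0)\le1+\tfrac{\beta^2}6\mathrm{KL}(p\|q).\qquad∎$$

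The next lemma converts a price per switch into a number of switches.

**Lemma 2.** *For any nonnegative loss sequence and any integer $r\ge1$, there is $b\in[0,W_{3r+2}/r]$ such that $W_n-nb\le W_{3r+2}-rb$ for all $n\ge0$.*

*Proof.* Let $\overline W$ be the least concave majorant on $[0,\infty)$ of the bounded nondecreasing sequence $(W_n)$. We claim that $\overline W(r)\le W_{3r+2}$. It suffices to show, for all integers $0\le a\le r<n$, that
$$W_a+\frac{r-a}{n-a}(W_n-W_a)\le W_{3r+2}.$$

Let the sequences $\pi$ and $\pi'$ attain $W_a$ and $W_n$. Split time into $n+1$ possibly empty intervals on which $\pi'$ is constant. The excess losses of $\pi'$ over $\pi$ on these intervals sum to $W_n-W_a\ge0$. The $r+1$ largest of them contribute at least a fraction $\frac{r+1}{n+1}\ge\frac{r-a}{n-a}$ of this sum. Follow $\pi'$ on those intervals and $\pi$ elsewhere. This sequence has at most $a+2(r+1)\le3r+2$ switches, which proves the claim.

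Let $b\ge0$ be a supergradient of $\overline W$ at $r$. Then $W_n\le\overline W(r)+(n-r)b$, which gives the stated inequality. Taking $n=0$ bounds $b$. ∎

We analyze the algorithm for all nonnegative losses, because Section 5 runs it on estimates.

**Proposition 1.** *Run Algorithm 1 on nonnegative losses, and suppose that $S_T^{(i)}\le S$ for all $i$. Then $\mathrm{Reg}^{(1)}\le\varepsilon T+\sqrt{2S\ln K}$. Suppose in addition that $3\sqrt{S\Lambda\ln K}\le T$ and $\min_hL^{(1)}_{T,h}\le2T$. Then every $i\ge2$ with $W_k^{(i)}\le2T$ satisfies*
$$\mathrm{WReg}_k^{(i)}\le\varepsilon T+14\sqrt{S\Lambda\ln K}.$$

*Proof.* By (4) and Lemma 1, $\Psi_{t-1}$ is concave. Its maximizer $p_t$ has full support, because $H$ has infinite inward slope at the boundary. So the tangent plane of $\Psi_{t-1}$ at $p_t$ is constant on $\Delta_K$, with value $\max\Psi_{t-1}$.

We show that $\Psi_t$ lies below this plane. By (5), the change in $\Psi-\Phi$ at a point $p$ is
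$$(p_t-p)^\top\ell^{(1)}_t-\frac\eta2p_t^\top(\ell_t^{(1)})^2\le\frac{\mathrm{KL}(p\|p_t)}\eta .$$
The right side is exactly the gap at $p$ between $\Psi_{t-1}-\Phi_{t-1}$ and its tangent plane at $p_t$. Next, with $x=\beta\ell_t^{(i)}/B$, (4) gives
$$p^\top s_t^{i,B}\le p^\top s_{t-1}^{i,B}+(p_t-p)^\top x-\frac4{\beta^2}p_t^\top x^2 .$$
By Lemma 1, each term of $\Phi_t$ lies below the tangent plane at $p_t$ of the corresponding term of $\Phi_{t-1}$. Adding these bounds gives $\max\Psi_t\le\max\Psi_{t-1}$.

Initially $\max\Psi_0=\ln K/\eta+\varepsilon T$. Evaluate $\Psi_T$ at the vertex $e_h$ of the best primary expert $h$:
$$\mathrm{Reg}^{(1)}+\Phi_T(e_h)\le\varepsilon T+\sqrt{2S\ln K}.$$
Since $\Phi_T\ge0$, the first claim follows.

Under the additional hypotheses, $\mathrm{Reg}^{(1)}\ge-2T$ and the right side is at most $2T$. Hence $\Phi_T(e_h)\le4T$. As $\chi(e_h)=1/\sqrt2$, each $s^{i,B}_{T,h}$ is at most $\ln(4\sqrt2M/\varepsilon)\le\Lambda$. By (4), for every $B\in\mathcal B$,
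$$L^{(i)}_{T,\mathcal A}\le\max_n\big(W^{(i)}_n-nB\big)+mB+\frac{8S\sqrt{\ln K}}B .\tag{6}$$

Take $b$ from Lemma 2 with $r=2m$, and let $B_0=\sqrt{S/\Lambda}$. The hypotheses imply that $b$ and $B_0$ are both at most $T/m$. Let $B$ be the least element of $\mathcal B$ that is at least $\max(b,B_0)$. Then $B\le2b+2B_0+\varepsilon T/m$. Since $B\ge b$, the maximum in (6) is at most $W_k^{(i)}-2mb$. Therefore
$$\mathrm{WReg}^{(i)}_k\le\varepsilon T+2mB_0+\frac{8S\sqrt{\ln K}}{B_0}\le\varepsilon T+14\sqrt{S\Lambda\ln K}.\qquad∎$$

*Proof of Theorem 4.* Apply Proposition 1 with $S=T$. If $3\sqrt{T\Lambda\ln K}>T$, the secondary bound exceeds $T$ and holds trivially. ∎

**Corollary 2.** *Let $d=2$.*

*(i) Let $\varepsilon$ be as in Theorem 3, and let $T\ge C\varepsilon^{-2}\log K\log(1/\varepsilon)$ for a large absolute constant $C$. The least $k$ for which $\mathrm{Reg}^{(1)}$ and $\mathrm{WReg}^{(2)}_k$ can both be kept at most $\varepsilon T$ is $\Theta(\sqrt{\log K}\log(1/\varepsilon))$.*

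*(ii) Suppose that $\sum_{t\in I}(\ell^{(2)}_{t,h}-c)\le\delta T^\alpha$ for every expert $h$ and interval $I$, where $c,\delta,\alpha\in[0,1]$. Algorithm 1 with $\varepsilon=1/T$ has $\mathrm{Reg}^{(1)}\le\sqrt{2T\ln K}+1$ and $L^{(2)}_{T,\mathcal A}\le cT+\tilde O(T^\alpha+\sqrt T)$.*

*Proof.* For (i), combine Theorem 3 with Theorem 4 at accuracy $\varepsilon/2$. For (ii), use $W^{(2)}_k\le cT+(k+1)\delta T^\alpha$. ∎

Part (ii) matches Blum and Shao's lower bound $\Omega(\max(T^\alpha,\sqrt T))$ up to logarithmic factors. The algorithm is not given $c$, $\delta$ or $\alpha$.

## 5 Results with bandit feedback

Now each expert recommends one of $A$ actions in each round and inherits the losses of that action. The learner sees the recommendations, draws $h_t\sim p_t$, and observes only the $d$ losses of the action recommended by $h_t$. We measure both regrets with the realized losses $\ell^{(i)}_{t,h_t}$.

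We use implicit exploration (Neu, 2015). Let $o_{t,h}$ be the total $p_t$-probability of the experts that agree with $h$ in round $t$. For a failure probability $\rho\in(0,1)$, put
$$\Gamma=\ln\frac{2dKT^2}\rho,\qquad \gamma_1=\sqrt{\frac\Gamma{AT}},\qquad \gamma_i=\gamma_1\sqrt{k+1}\quad(i\ge2).$$
Run Algorithm 1 with $S=3AT$ on the estimates
$$\tilde\ell^{(i)}_{t,h}=\frac{\ell^{(i)}_{t,h}\,\mathbb 1[h\text{ agrees with }h_t]}{o_{t,h}+\gamma_i}.$$

**Theorem 5.** *Let $k$ be as in Theorem 4. With probability at least $1-\rho$,*
$$\mathrm{Reg}^{(1)}\le\varepsilon T+7\sqrt{AT\Gamma},\qquad \mathrm{WReg}^{(i)}_k\le\varepsilon T+13\sqrt{(k+1)AT\Gamma}\quad(2\le i\le d).$$

The proof is in Appendix C.

The theorem also covers a lender who learns an applicant's type only after granting the loan. Replace each loss $\ell(a)$ by $(1+\ell(a)-\ell(\text{refuse}))/2$. The new loss of the chosen action is always known, and every regret is halved. Theorem 5 then applies with $A=2$.

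## 6 Discussion

Within Assumption 1, a learner can either guarantee what a fixed mixture guarantees or optimize a single weighted sum. Allowing logarithmically many switches in the worst-expert benchmark removes this obstacle on every sequence, and the primary regret keeps its usual order.

Several questions remain. The proof of Theorem 1 uses convex slices, and we do not know whether the classification holds for all goals with downward closed slices. It also needs reference rates strictly inside $(0,1)$, so it does not address competitive ratios for nonnegative losses. Finally, our lower bound on the number of switches is for two losses. We have not proved that the dependence on $d$, or the logarithmic factors in the additive terms, are optimal.

## Broader Impact

These results describe what a decision maker can promise to the people affected by its decisions. The promise is relative to the available experts, and the worst switching sequence can be much worse than every single expert. It should not be read as a certificate of fairness.

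## References

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

Y. Azar, U. Feige, M. Feldman, and M. Tennenholtz. Sequential decision making with vector outcomes. *ITCS*, 2014.

A. Bernstein and N. Shimkin. Response-based approachability with applications to generalized no-regret problems. *JMLR*, 2015.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

A. Blum, S. Gunasekar, T. Lykouris, and N. Srebro. On preserving non-discrimination when combining expert advice. *NeurIPS*, 2018.

A. Blum and H. Shao. Online learning with primary and secondary losses. *NeurIPS*, 2020.

A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *JACM*, 1992.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

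N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

J. Cox, S. Ross, and M. Rubinstein. Option pricing: A simplified approach. *Journal of Financial Economics*, 1979.

E. Even-Dar, R. Kleinberg, S. Mannor, and Y. Mansour. Online learning for global cost functions. *COLT*, 2009.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *FOCS*, 2019.

T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.

N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*, 2019.

S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. *COLT*, 2014.

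S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

X. Spinat. A necessary and sufficient condition for approachability. *Mathematics of Operations Research*, 2002.

K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## Appendix A. Proof of the square-root lower bound in Theorem 1

Here all cuts in (2) have the same normal $\theta$. Perturb $\lambda$ to be rational, and let $N$ be a multiple of its common denominator.

Place $N\lambda_j$ tokens in bin $j$. While at least two bins are nonempty, move one token between the first two nonempty bins, in a direction chosen by a fair coin. The sum of the squared counts grows by $2$ in expectation at each step and never exceeds $N^2$. So the number of steps $\tau$ satisfies $\mathbb E\tau\le N^2/2$. The counts are bounded martingales, so the final bin $j^*$ has distribution $\lambda$.

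Let $\bar X=\sum_j\lambda_jX_j$. The adversary first plays increment $\bar X$ for $N$ rounds. It then plays $X_j-X_{j'}$ for each move of a token from $j'$ to $j$, and plays $0$ once the walk has ended. If $\tau\le T-N$, the experts' centered totals are $\kappa NX_{j^*}$.

Fix the learner's seed, and write its centered total as $\kappa Ny$. Then $y$ equals $\bar X\bar p$, for a deterministic $\bar p\in\Delta_K$, plus a martingale with at most $\tau$ nonzero steps of size $O(1/N)$. Let $Z=\theta^\top y-b_{j^*}$. By (2), $\mathbb EZ\ge\mu$. Both $\mathbb E\|y\|_2^2$ and $\mathbb EZ^2$ are at most a constant $C$ that does not depend on $N$, $T$ or the learner. By Cauchy–Schwarz,
$$\mathbb P(Z\ge\mu/2)\ge\frac{\mu^2}{4C}=:3\zeta .$$

Choose the largest admissible $N$ with $N^2\le\zeta T$. For large $T$ we have $N\le T/2$. Markov's inequality gives $\mathbb P(\tau>T/2)\le\zeta$ and $\mathbb P(\|y\|_2^2>C/\zeta)\le\zeta$. So with probability at least $\zeta$, the outcome is $\kappa N$ times a point in one of $n$ fixed sets of the form (1). The expected error is $\Omega(N)=\Omega(\sqrt T)$. ∎

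## Appendix B. Proof of Theorem 3

A random-walk exchange rate also appears in the lower bound of Braverman et al. (2025).

Replace a randomized learner by its expected distributions, so that both guarantees hold deterministically. Write every loss as $(1+x)/2$ and work with $x\in[-1,1]$. Both regrets are then at most $2\varepsilon T$. Set
$$r=\lfloor\sqrt{\log_2K}\rfloor,\qquad n=r^2,\qquad J=\big\lfloor\tfrac12\log_{145}(1/\varepsilon)\big\rfloor-1,\qquad B=\Big\lfloor\frac T{2Jn}\Big\rfloor .$$
For small $\varepsilon_0$ we have $J\ge1$ and $2Jn\le\varepsilon^{-2}\le T$, so $B\ge T/(4Jn)$. Label the experts by subsets of $[n]$, using every subset at least once.

**Construction.** There are $J$ phases. Phase $j$ has scale $g_j=145^{J-j}$ and an independent simple random walk $Z_0,\dots,Z_n$, started at $2r$ and absorbed at $r$ and $3r$. Put $\theta_{j,l}=g_jZ_l/r\in[g_j,3g_j]$, and write $\theta_j=\theta_{j,n}$.

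The phase consists of $n$ trades, each made of two blocks of $B$ rounds. In trade $l$, an expert whose label contains $l$ has primary and secondary losses
$$(-1/\theta_{j,l-1},\ 1)\ \text{ in the first block},\qquad(1/\theta_{j,l},\ -1)\ \text{ in the second block}.$$
All other losses, including those in leftover rounds, are zero. Each expert's running secondary loss stays in $[0,B]$, so
$$W_k^{(2)}\le(k+1)B.\tag{7}$$

**The learner cannot profit.** Let $y_j^{(i)}$ be the learner's loss $i$ during phase $j$. Consider a round that uses the rate $\theta_{j,l}$, and condition on the earlier phases and on $Z_0,\dots,Z_l$. This determines the learner's distribution and the current losses. The conditional mean of $\theta_j$ is $\theta_{j,l}$, and $\theta_{j,l}\ell_t^{(1)}+\ell_t^{(2)}=0$. Summing over the rounds of the phase gives
$$\mathbb E\big[\theta_jy_j^{(1)}+y_j^{(2)}\big]=0.\tag{8}$$

**The best expert does profit.** When the walk moves in a trade of phase $j$, each participant's primary loss changes by an amount between $B/(9rg_j)$ and $B/(rg_j)$ in absolute value. The change is negative for an up-step. Hence, before phase $j$, the primary totals of any two experts differ by at most
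$$\sum_{j'<j}\frac{Br}{g_{j'}}\le\frac{Br}{144g_j}.$$
Let $L_j^*$ be the least primary total after phase $j$, with $L_0^*=0$, and let $U_j$ be the number of up-steps in that phase. The expert labeled by the set of up-steps shows that
$$L_j^*-L_{j-1}^*\le\frac{Br}{144g_j}-\frac{U_jB}{9rg_j}.$$

The expected number of moves equals $\mathbb E(Z_n-2r)^2\ge n\,\mathbb P(\text{absorbed})$. It is also at least $n\,\mathbb P(\text{not absorbed})$. So it is at least $n/2$, and $\mathbb EU_j\ge n/4$. Using $\mathbb E\theta_j=2g_j$ and $\theta_j\ge g_j$, we get
$$\mathbb E\big[\theta_j(L_j^*-L_{j-1}^*)\big]\le\frac{Br}{72}-\frac{Br}{36}=-\frac{Br}{72}.\tag{9}$$

**Summing over phases.** Let $\sigma_j=2\varepsilon T+L_j^*-\sum_{j'\le j}y_{j'}^{(1)}$. This is nonnegative, because the primary guarantee also applies to the sequence that is zero after phase $j$. Put $u_j=\mathbb E[\theta_j\sigma_j]\ge0$ for $j\ge1$, and $u_0=4g_1\varepsilon T$.

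By independence of the phases, $\mathbb E[\theta_j\sigma_{j-1}]=2g_j\,\mathbb E\sigma_{j-1}\le u_{j-1}$. For $j\ge2$, this uses $\theta_{j-1}\ge145g_j$. Together with (8) and (9),
$$u_j\le u_{j-1}-\frac{Br}{72}+\mathbb Ey_j^{(2)} .$$
Sum over $j$, and apply the secondary guarantee and (7):
$$\frac{JBr}{72}-4g_1\varepsilon T\le(k+1)B+2\varepsilon T .$$
Finally, $g_1\le\varepsilon^{-1/2}/145^2$ and $r\le\varepsilon^{-1/2}$, so $6g_1\varepsilon T/B\le24g_1\varepsilon Jr^2\le Jr/144$. Therefore $k+1\ge Jr/144$, which proves the theorem for small $\varepsilon_0$. ∎

## Appendix C. Proof of Theorem 5

Let $E=\sqrt{AT\Gamma}=\Gamma/\gamma_1=\gamma_1AT$ and $E'=E\sqrt{k+1}$. We may assume $E\le T$, since otherwise both bounds are trivial. Write $\mathbb E_t$ for the expectation over $h_t$, given the past and the current losses. Tildes mark quantities computed from the estimates.

**The estimates are rarely too large.** With $z=\gamma_i\ell^{(i)}_{t,h}/o_{t,h}$,
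$$\frac{\gamma_i\ell^{(i)}_{t,h}}{o_{t,h}+\gamma_i}\le\frac z{1+z}\le\ln(1+z).$$
Hence $\mathbb E_t\exp(\gamma_i\tilde\ell^{(i)}_{t,h})\le1+\gamma_i\ell^{(i)}_{t,h}\le\exp(\gamma_i\ell^{(i)}_{t,h})$. By Markov's inequality and a union bound, with probability at least $1-\rho/2$,
$$\sum_{t\in I}\big(\tilde\ell^{(i)}_{t,h}-\ell^{(i)}_{t,h}\big)\le\frac\Gamma{\gamma_i}\qquad\text{for all }i,\ h\text{ and intervals }I.\tag{10}$$

**Bias and second moments.** Let $Y_t=1/(o_{t,h_t}+\gamma_1)$. For every $i$,
$$p_t^\top(\tilde\ell_t^{(i)})^2\le Y_t,\qquad \ell^{(i)}_{t,h_t}-p_t^\top\tilde\ell_t^{(i)}\le\gamma_iY_t .$$
Since $\mathbb E_tY_t\le A$ and $\gamma_1Y_t\le1$, we have $\mathbb E_te^{\gamma_1Y_t}\le e^{2\gamma_1A}$. So with probability at least $1-\rho/2$, $\sum_tY_t\le2AT+E\le3AT$. On this event,
$$\tilde S_T^{(i)}\le S,\qquad\sum_t\ell^{(i)}_{t,h_t}\le\tilde L^{(i)}_{T,\mathcal A}+3\gamma_iAT.\tag{11}$$

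**Conclusion.** Assume (10) and (11). The first part of Proposition 1 gives
$$\mathrm{Reg}^{(1)}\le\varepsilon T+\sqrt{6AT\ln K}+4E\le\varepsilon T+7E .$$

For the secondary losses we may assume $E'\le T/2$. By (10), $\tilde L^{(1)}_{T,h}\le2T$ for every $h$, and for $i\ge2$,
$$\tilde W_k^{(i)}\le W_k^{(i)}+\frac{(k+1)\Gamma}{\gamma_i}=W_k^{(i)}+E'\le2T .$$
Since $k\ge9\Lambda$ and $\Gamma\ge\ln K$, we have $\sqrt{S\Lambda\ln K}\le E'/\sqrt3\le T/3$. The second part of Proposition 1 therefore applies. Combining it with (11),
$$\mathrm{WReg}_k^{(i)}\le\varepsilon T+\frac{14}{\sqrt3}E'+4E'\le\varepsilon T+13E'.\qquad∎$$
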